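# Dynamic Federated Learning with One Exchange per Data Set: The Exact Minimax Tracking Error in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a federated architecture can track a minimizer that follows a random walk. The local risks are smooth and strongly convex, their data and model variability at the minimizer is bounded, and they may otherwise change freely over time. Agents are sampled uniformly, and each data set is used for one exchange with the server. As the dimension $M$ grows, the minimax steady-state mean-square deviation converges to the solution of an explicit scalar Riccati equation, for every condition number, participation level and drift variance. Proximal local updates with server extrapolation attain this value using one vector per message. No protocol does better, even with unlimited computation, if it sends and locally retains $o(M^2)$ bits per iteration for quadratic risks, or $e^{o(M)}$ bits for general risks. In the ill-conditioned limit, enlarging the cohort from one agent to any number of agents reduces the effective noise variance by a factor of at most four.

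## I. Introduction

A server coordinates $K$ agents whose risks $P_{k,i}$ change with the time index $i$. It hears from $L$ randomly chosen agents per iteration and tries to follow

$$w_i^o\triangleq\arg\min_{w\in\mathbb R^M}\frac1K\sum_{k=1}^K P_{k,i}(w).\tag{1}$$

Rizk, Vlaski and Sayed [1] modeled $w_i^o$ as a random walk with increment variance $\sigma_q^2$. For a version of federated averaging [2] with a small step-size $\mu$, they bounded the steady-state mean-square deviation (MSD) by $O(\mu)$ times the data and model variability, plus $O(\mu^{-1})\sigma_q^2$. That bound describes one algorithm. It leaves open how much of the error is unavoidable, and how much can be removed by local computation, longer messages or a better server.

We answer these questions for streaming operation, where each participating agent sees its current data set, sends one message, and discards the data. The optimal MSD in high dimension is the unique positive solution $D$ of

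$$D\,(D+\sigma_q^2)=\sigma_q^2\,R(D+\sigma_q^2),\tag{2}$$

where $R(\cdot)$ is the explicit function (6) below. This is the Riccati equation of a scalar Kalman filter whose measurement noise depends on its own prediction error. We prove three results.

- A proximal method with two constant step-sizes has steady-state MSD at most $D$ in every dimension (Theorem 1).
- As $M\to\infty$ with the other parameters fixed, no protocol improves on $D$ using $o(M^2)$ bits per iteration for quadratic risks, or $e^{o(M)}$ bits for general risks (Theorem 2). No oracle, linearity or span assumption is made.
- Besides the usual sampling noise, $R$ contains a term caused by ill-conditioning that does not decrease with $L$ (Corollary 1).

The lower bound relies on two features of the model. First, as in [1], only the minimizer has to move gradually. The risks may be redrawn at every iteration and, when $L<K$, may depend on which agents were sampled earlier. Second, anything an agent stores counts towards the bit budget. We make no claim about protocols that store raw data for free or use several exchanges per data set.

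### A. Related Works

Table I lists the closest results. For a single learner, Cutler et al. [3] bound the tracking error of stochastic gradient methods. Madden et al. [4] give order-tight bounds for span methods, and show that reusing a stale function permits acceleration. Dorn et al. [5] give nearly matching order bounds for convex federated tracking when storage is free and raw samples may be transmitted.

Arjevani and Shamir [6] prove a constant-factor lower bound for static one-round protocols with at most $M^2/128$ bits. We borrow their idea that an agent cannot tell which part of its Hessian the server needs. A tension between local computation and parallelism was found for static homogeneous problems in [7].

**Table I. Related performance limits.**

| Reference | Setting | Lower bound covers | Precision |
|---|---|---|---|
| [1] | federated, random walk | none given | upper bound, small $\mu$ |
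| [4] | one learner, bounded drift | span methods | constant factor |
| [5] | federated, gradient drift, data may be pooled | all causal estimators | nearly matching orders |
| [6] | static, one round | bit-limited protocols | constant factor |
| This work | federated, random walk, streaming | bit-limited protocols | exact as $M\to\infty$ |

The algorithm we analyze is not new. It is FedProx [8] with server extrapolation, studied under interpolation in [9]. Its tuning and its optimality under drift are the contribution here.

Our upper bound uses sector inequalities and multipliers in the manner of [10], [11]. Gradient descent is known to be exactly optimal on a related static class, defined only by inequalities involving the minimizer [12]. Random subspaces appear in the communication lower bounds of [13], [14]. Our argument for general risks uses the classical index problem [15].

## II. Algorithm Derivation

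Let $Q_{k,i}$ be the empirical risk of agent $k$ at time $i$. It is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient. Averaging gradients at $w_{i-1}$ limits the step-size to $2/\delta$, which can be too small to follow the drift. Evaluating each gradient at a local proximal point lifts this limit, but introduces a bias when the agents disagree. We therefore use a local step-size $\eta$ and a separate server step-size $\mu$.

> **Algorithm 1 (Extrapolated proximal tracking).** Initialize $w_0$. For $i=1,2,\dots$:
> 1. Sample a set $\mathcal L_i$ of $L$ agents uniformly without replacement.
> 2. Each $k\in\mathcal L_i$ computes $\psi_k=\arg\min_w\{Q_{k,i}(w)+\frac1{2\eta}\|w-w_{i-1}\|^2\}$ and sends $g_k=(w_{i-1}-\psi_k)/\eta=\nabla Q_{k,i}(\psi_k)$.
> 3. The server sets $w_i=w_{i-1}-\frac{\mu}{L}\sum_{k\in\mathcal L_i}g_k$.

Let $\epsilon^2$ and $\sigma^2$ bound the model and data variability (Assumption 3 below), and put $v^2=\epsilon^2+\sigma^2$. Averaging over a cohort multiplies these two variances by

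$$\omega_1=\frac{K-L}{L(K-1)},\qquad \omega_2=\frac1L.\tag{3}$$

For $p>0$ and $r=(r_0,r_1,r_2)\in\mathbb R^3$, write

$$s=\epsilon r_1+\sigma r_2,\qquad N=p+\|r\|^2,\qquad Z=v^2+\nu\delta p,\tag{4}$$

and define

$$\mathcal C(p)\triangleq\{r:\ (s+\nu p)(s+\delta p)\ge ZN\},\tag{5}$$

$$R(p)\triangleq\max_{r\in\mathcal C(p)}\big(r_0^2+\omega_1r_1^2+\omega_2r_2^2\big),\qquad F(p)\triangleq\frac{pR(p)}{p+R(p)}.\tag{6}$$

Section IV gives these quantities a meaning. An error of variance $p$ is seen by each agent through model noise of size $r_1$, data noise of size $r_2$, and a noise of size $r_0$ that is common to all agents. Condition (5) describes the noise levels that admissible curvature can produce.

Let $r_\parallel=s/v$ be the coordinate of $r$ along $(0,\epsilon,\sigma)/v$, and let $r_\perp$ be the orthogonal remainder. Expanding (5) gives the equivalent condition

$$Z\|r_\perp\|^2\le p\,(\delta r_\parallel-v)(v-\nu r_\parallel).\tag{7}$$

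Thus $\mathcal C(p)$ is a compact ellipsoid with nonempty interior, and $v/\delta\le r_\parallel\le v/\nu$ on it. In particular, $s>0$.

Equation (2) is equivalent to $D=F(D+\sigma_q^2)$, and Lemma 1 shows that it has a unique positive solution. We tune the algorithm by taking $p=D+\sigma_q^2$, a maximizer $r$ in (6), and

$$\eta=\frac ps,\qquad \mu=\eta\,\frac{N}{p+R(p)}.\tag{8}$$

Since $R(p)\le\|r\|^2$, we have $\mu\ge\eta$, so the server extrapolates.

## III. Convergence Analysis

### A. Modeling Conditions

Throughout, $K\ge2$, $1\le L\le K$, $0<\nu<\delta$, $\sigma_q>0$ and $v>0$. Iteration $i$ proceeds as follows.

1. The minimizer moves.
2. The environment selects a data distribution for each agent, subject to (1). The choice may be random and may depend on the past.
3. The empirical risks $Q_{k,i}$ are drawn from these distributions, independently across agents. They are normalized by $Q_{k,i}(0)=0$, and $P_{k,i}$ denotes their conditional mean.
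4. The cohort $\mathcal L_i$ is drawn independently of everything so far.

**Assumption 1.** Every $Q_{k,i}$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient.

**Assumption 2.** We have $w_0^o=0$ and $w_i^o=w_{i-1}^o+q_i$, where $q_i$ has zero mean, is independent of the past, and satisfies $\mathbb E\|q_i\|^2=\sigma_q^2$.

**Assumption 3.** For every $i$,

$$\frac1K\sum_k\mathbb E\|\nabla P_{k,i}(w_i^o)\|^2\le\epsilon^2,\qquad \frac1K\sum_k\mathbb E\|\nabla Q_{k,i}(w_i^o)-\nabla P_{k,i}(w_i^o)\|^2\le\sigma^2.$$

We call such an environment *admissible*, and *quadratic* if all $Q_{k,i}$ are quadratic. Unlike in [1], the sampling factors (3) are not absorbed into $\epsilon$ and $\sigma$. The case $Q_{k,i}=P_{k,i}$, $\sigma=0$, corresponds to the setting of [1] when agents use their whole local data sets.

### B. Error Recursion

Define

$$S(a,c)\triangleq\langle c-\nu a,\ \delta a-c\rangle .$$

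Under Assumption 1, a standard inequality [16, Thm. 2.1.12] reads

$$S\big(w-w',\ \nabla Q_{k,i}(w)-\nabla Q_{k,i}(w')\big)\ge0.\tag{9}$$

For an orthogonal sum of real Hilbert spaces $\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$, denote the components of $g$ by $g^{(l)}$ and put

$$\|g\|_\omega^2=\|g^{(0)}\|^2+\omega_1\|g^{(1)}\|^2+\omega_2\|g^{(2)}\|^2.$$

**Lemma 1.** Fix any $p>0$ and a maximizer $r$ in (6), and define $\eta,\mu$ by (8). There exist $\alpha,\beta\ge0$ with $\alpha p+\beta=F(p)$ such that the following holds in every such space. If $x\in\mathcal H_0$, $h^{(0)}=0$, $\|h^{(1)}\|\le\epsilon$, $\|h^{(2)}\|\le\sigma$ and $S(x-\eta g,g-h)\ge0$, then

$$J(g)\triangleq\|x\|^2-2\mu\langle x,g\rangle+\mu^2\|g\|_\omega^2\le\alpha\|x\|^2+\beta.\tag{10}$$

Moreover, $u\mapsto F(u+\sigma_q^2)$ is a nondecreasing contraction of $[0,\infty)$.

*Proof.* **Step 1: a four-dimensional model.** Take the space $\mathbb R^2\oplus\mathbb R\oplus\mathbb R$, with $x=(\sqrt p,0,0,0)$ and $h=(0,0,\epsilon,\sigma)$. Put $\Gamma=p^2/(p+R(p))=p-F(p)$, and consider the quadratic forms

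$$\Phi(y)=\langle y,h+\nu x\rangle\langle y,h+\delta x\rangle-Z\|y\|^2,\qquad \Psi(y)=\Gamma\|y\|_\omega^2-\langle x,y\rangle^2 .$$

If $y\ne0$ and $y\perp x$, then $\Phi(y)<0$. Hence every $y$ with $\Phi(y)\ge0$ is a multiple of $(\sqrt p,r')$ for some $r'\in\mathcal C(p)$, and (6) gives $\Psi(y)\le0$. Interior points of $\mathcal C(p)$ give $\Phi>0$.

The S-lemma [17] states that if $\Psi\le0$ on $\{\Phi\ge0\}$ and $\Phi$ is positive somewhere, then $\Psi+\tau\Phi\le0$ everywhere for some $\tau\ge0$. Testing at $(0,1,0,0)$ gives $\tau\ge\Gamma/Z>0$.

Let $g^\star=(s/N)(\sqrt p,r)$. Then $\Psi(g^\star)=0$ and $\Phi(g^\star)\ge0$. It follows that $\Phi(g^\star)=0$ and that the gradient of $\Psi+\tau\Phi$ vanishes at $g^\star$.

Write $\rho=\|g^\star\|^2$, $\theta_\nu=1+\eta\nu$ and $\theta_\delta=1+\eta\delta$. From (8),

$$\langle g^\star,h\rangle=\rho,\qquad \langle g^\star,x\rangle=\eta\rho,\qquad \mu\eta\rho=\mu^2\|g^\star\|_\omega^2=\Gamma.\tag{11}$$

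Thus $\Phi(g^\star)=0$ means $\theta_\nu\theta_\delta\rho=Z$. Set $\Lambda=\tau\mu/\eta$ and $\Omega=\mathrm{diag}(1,1,\omega_1,\omega_2)$. Multiplying the stationarity condition by $\mu/(\eta\rho)$ gives

$$2\mu^2\Omega g^\star-2\mu x+\Lambda\big[\theta_\delta(h+\nu x)+\theta_\nu(h+\delta x)-2\theta_\nu\theta_\delta g^\star\big]=0.\tag{12}$$

Now observe that

$$S(x-\eta g,g-h)=\langle\theta_\nu g-h-\nu x,\ h+\delta x-\theta_\delta g\rangle.\tag{13}$$

So (12) says that $g^\star$ is stationary for $V(g)\triangleq J(g)+\Lambda S(x-\eta g,g-h)$. This function is concave, because $\omega_1,\omega_2\le1$ and

$$\Lambda\theta_\nu\theta_\delta=\frac{\tau\mu Z}{\eta\rho}\ge\frac{\mu\Gamma}{\eta\rho}=\mu^2.$$

By (11), expression (13) equals $\theta_\nu\theta_\delta\rho-Z=0$ at $g^\star$, and $J(g^\star)=p-\Gamma$. Therefore $\max V=F(p)$.

**Step 2: general spaces.** Keep $\eta,\mu,\Lambda$, and write $(e_0,e_1,e_2)=(x,h^{(1)},h^{(2)})$. Then $V$ is the sum over $l=0,1,2$ of terms

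$$A_l\|e_l\|^2+2B_l\langle e_l,g^{(l)}\rangle-C_l\|g^{(l)}\|^2,$$

where $C_l\ge0$ and the coefficients do not depend on the space. The supremum of the $l$-th term over $g^{(l)}$ is $\alpha_l\|e_l\|^2$, with $\alpha_l=A_l+B_l^2/C_l$. Here we use the conventions $0/0=0$ and $\infty\cdot0=0$.

Each $\alpha_l$ is nonnegative. Indeed, the choice $g=(h+\nu x)/\theta_\nu$ annihilates every component of (13) and leaves only squares. Step 1 gives $\alpha_0p+\alpha_1\epsilon^2+\alpha_2\sigma^2=F(p)$. Since $J\le V$ whenever $S\ge0$, (10) holds with $\alpha=\alpha_0$ and $\beta=\alpha_1\epsilon^2+\alpha_2\sigma^2$.

**Step 3: contraction.** Take the model of Step 1 for another value $p'$, with form $\Phi'$, maximizer $r'$ and $y=(\sqrt{p'},r')$. Keep the original $\eta,\mu$, and let

$$g=\frac{\langle y,h+\nu x\rangle}{\theta_\nu\|y\|^2}\,y .$$

The first factor in (13) is orthogonal to $y$, so (13) equals $\Phi'(y)/\|y\|^2\ge0$. The minimum of $J$ over multiples of $y$ is $F(p')$. Hence (10) gives $F(p')\le\alpha p'+\beta$.

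Thus $F$ is a pointwise minimum of nondecreasing affine functions, so it is concave and nondecreasing. On $[\sigma_q^2,\infty)$ its slope is at most the $\alpha$ belonging to $p=\sigma_q^2$, which is at most $F(\sigma_q^2)/\sigma_q^2<1$. ∎

**Theorem 1.** In every dimension and every admissible environment, Algorithm 1 with the tuning (8) at $p=D+\sigma_q^2$ satisfies

$$\mathbb E\|w_i^o-w_i\|^2\le D+\alpha^i\big(\|w_0\|^2-D\big),\qquad 0\le\alpha\le\frac{D}{D+\sigma_q^2}.\tag{14}$$

*Proof.* Write $\mathrm{MSD}_i=\mathbb E\|w_i^o-w_i\|^2$. Put $x=w_{i-1}-w_i^o$ and $h_k=\nabla Q_{k,i}(w_i^o)$, and define $g_k$ for all $K$ agents. Assumption 2 gives $\mathbb E\|x\|^2=\mathrm{MSD}_{i-1}+\sigma_q^2$.

Since $\psi_k-w_i^o=x-\eta g_k$, inequality (9) gives $S(x-\eta g_k,g_k-h_k)\ge0$. The proximal map is nonexpansive and sends $w_i^o+\eta h_k$ to $w_i^o$, so

$$\|x-\eta g_k\|\le\|x-\eta h_k\|.\tag{15}$$

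By induction on $i$, all these vectors are square integrable.

Let $\mathcal F$ contain everything up to the selection of the data distributions at time $i$. Equip $K$-tuples of random vectors with the inner product $\frac1K\sum_k\mathbb E\langle g_k,g_k'\rangle$, and use the orthogonal decomposition

$$g^{(0)}=\frac1K\sum_\ell\mathbb E[g_\ell|\mathcal F],\qquad g_k^{(1)}=\mathbb E[g_k|\mathcal F]-g^{(0)},\qquad g_k^{(2)}=g_k-\mathbb E[g_k|\mathcal F].$$

By (1) and Assumption 3, the hypotheses of Lemma 1 hold.

Given $\mathcal F$, the cohort averages of $g^{(1)}$ and $g^{(2)}$ have zero mean and are uncorrelated. The first has second moment $\omega_1\|g^{(1)}\|^2$, by the variance formula for sampling without replacement. The second has second moment $\omega_2\|g^{(2)}\|^2$, by conditional independence. Hence

$$\mathrm{MSD}_i=J(g)\le\alpha(\mathrm{MSD}_{i-1}+\sigma_q^2)+\beta.\tag{16}$$

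Subtract $D=\alpha(D+\sigma_q^2)+\beta$ and iterate. The bound on $\alpha$ follows from $\beta\ge0$. ∎

## IV. Optimality Analysis

### A. Protocols

The *public record* consists of a random seed, all cohorts so far, and all earlier messages. At time $i$, the agents in $\mathcal L_i$ simultaneously send prefix-free binary messages. The message of agent $k$ is any measurable function of the record and of the entire function $Q_{k,i}$. The estimate $w_i$ is any measurable function of the updated record.

A *$b$-bit protocol* has expected total message length at most $b$ at every iteration, in every environment of the class considered. Computation, server memory and the downlink are unlimited. An agent remembers something by appending it to its message, so momentum, control variates and curvature sketches are covered. Define

$$\mathrm{MSD}^\star(M,b)\triangleq\inf_{b\text{-bit protocols}}\ \sup_{\text{admissible environments}}\ \limsup_{i\to\infty}\mathbb E\|w_i^o-w_i\|^2 ,$$

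and define $\mathrm{MSD}^\star_{\rm quad}(M,b)$ in the same way for quadratic environments.

### B. A Least Favorable Environment

Fix $\gamma\in(0,1)$. Starting from $d_0=0$, set $p_j=d_{j-1}+\sigma_q^2$, choose an interior point $r$ of $\mathcal C(p_j)$ with $r_0\ne0$, and let

$$R_j=r_0^2+\omega_1r_1^2+\omega_2r_2^2,\qquad d_j=\frac{p_jR_j}{p_j+R_j}.$$

Each $d_j$ can be made arbitrarily close to $F(p_j)$. By Lemma 1, we can fix $T$ and these choices, independently of $M$, so that $d_T\ge(1-\gamma)D$.

Call a vector *standard* if it has law $\mathcal N(0,I/M)$, and let $q_i/\sigma_q$ be standard. Divide time into blocks of $T$ iterations. Before each block, set a reference point $\bar w$ equal to the current minimizer.

At step $j$ of a block, use $p=p_j$ and the corresponding $r,s,N$. Let $x=\bar w-w_i^o$, and draw fresh standard vectors $\xi,u_k,\zeta_k$. The $u_k$ are obtained by centering $K$ independent standard vectors and multiplying by $\sqrt{K/(K-1)}$, so that $\sum_ku_k=0$. All other draws are independent. Set

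$$y_k=x+r_0\xi+r_1u_k+r_2\zeta_k,\qquad h_k=\epsilon u_k+\sigma\zeta_k,$$

$$a_k=x-\frac pNy_k,\qquad c_k=\frac sNy_k-h_k .$$

From $(a_k,c_k)$ and fresh randomness, independently across agents, we will draw a $\nu$-strongly convex function $\varphi_k$ with $\delta$-Lipschitz gradient such that $\nabla\varphi_k(a_k)=c_k$. The *fallback* choice $\frac\nu2\|\cdot-a_k\|^2+\langle c_k,\cdot\rangle$ is always available. Up to its normalizing constant, the risk is

$$Q_{k,i}(w)=\frac sN\langle y_k,w\rangle+\varphi_k\Big(\bar w-\frac pNy_k-w\Big).\tag{17}$$

After the iteration, replace $\bar w$ by $\bar w-\frac{p}{p+R_j}\bar y$, where $\bar y$ is the cohort average of the $y_k$.

We have $\nabla Q_{k,i}(w_i^o)=h_k$. Regard $\xi$ and the $u_k$ as part of the choice of data distributions, and $\zeta_k$ and the randomness of $\varphi_k$ as the data. Then $\nabla P_{k,i}(w_i^o)=\epsilon u_k$, so the environment is admissible. If $\sigma=0$, all the randomness can instead be assigned to the environment, which gives $Q_{k,i}=P_{k,i}$.

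When analyzing a block, we condition on the seed, the history before the block, and the $T$ cohorts of the block. Let $Y_j$ collect the vectors $y_k$ of the participating agents in steps $1,\dots,j$.

**Lemma 2.**

(i) After step $j$, $\bar w$ is a function of $Y_j$, and $\bar w-w_i^o\sim\mathcal N(0,d_jI/M)$ is independent of $Y_j$.

(ii) At step $j$, the pair $(a_k,c_k)$ is independent of $(Y_{j-1},y_k)$. Its moments $m_0=\mathbb E\|a_k\|^2$, $m_1=\mathbb E\langle a_k,c_k\rangle$ and $m_2=\mathbb E\|c_k\|^2$ do not depend on $M$, and satisfy

$$m_0m_2>m_1^2,\qquad (\nu+\delta)m_1>m_2+\nu\delta m_0.\tag{18}$$

*Proof.* Apart from the fixed initial value of $\bar w$, all vectors are centered and jointly Gaussian, with i.i.d. coordinates. By induction, $x\sim\mathcal N(0,pI/M)$ is independent of $Y_{j-1}$.

For $k$ in the cohort, symmetry gives $\mathbb E\langle\bar y,y_k\rangle=\mathbb E\|\bar y\|^2=p+R_j$. Hence $x-\frac p{p+R_j}\bar y$ is uncorrelated with these $y_k$ and has second moment $d_j$. This proves (i).

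Next, $\mathbb E\|y_k\|^2=N$, $\mathbb E\langle x,y_k\rangle=p$ and $\mathbb E\langle h_k,y_k\rangle=s$. So $a_k$ and $c_k$ are uncorrelated with $y_k$, and

$$m_0=p-\frac{p^2}N,\qquad m_1=\frac{ps}N,\qquad m_2=v^2-\frac{s^2}N.$$

The second inequality in (18) is the strict form of (5). Because $r_0\neq0$, the random vectors $x,h_k,y_k$ are linearly independent in $L^2$. Hence so are $a_k$ and $c_k$, which gives the first inequality. ∎

A server that learns only the $y_k$ therefore has error at least $d_j$. It remains to choose $\varphi_k$ so that short messages reveal almost nothing about $(a_k,c_k)$.

### C. Information Bounds

Information is measured in nats. We use the Donsker–Varadhan inequality $\mathbb E_\pi f\le \mathrm{KL}(\pi\|\pi')+\log\mathbb E_{\pi'}e^f$.

**Lemma 3.** Let $U$ be a uniformly random $n$-dimensional subspace of $\mathbb R^d$, with $n\ge d/4$, and let $z$ be uniform on its unit sphere. For every random variable $W$ and every even $t$ with $2\le t\le n/4$,

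$$I(z;W)\le \frac{I(U;W)}t+9\,I(z;W|U)+8t .$$

*Proof.* Put $I'=I(z;W|U)$ and assume that the right side is finite. Given $(U,W)$, draw $z^1,\dots,z^t$ independently from the conditional law of $z$. Let $G$ be their Gram matrix, and let $\pi^W$ be their joint law given $W$.

Let $\pi_n$ be the law of $t$ independent uniform unit vectors in one uniformly random $n$-dimensional subspace. In particular, $\pi_d$ is a product measure.

Under $\pi_n$, the Gram matrix has density $C_n(\det G)^{(n-t-1)/2}$ on the set of correlation matrices [18, Sec. 5.1]. Since $\det G\le1$, we have $C_n\le C_d$. Both $\pi_n$ and $\pi_d$ are orthogonally invariant, so their density ratio is that of the Gram matrices. Hence $d\pi_n/d\pi_d\le(\det G)^{-d/2}$.

Superadditivity of relative entropy with respect to a product measure now gives

$$t\,I(z;W)\le\mathbb E\,\mathrm{KL}(\pi^W\|\pi_d)\le\mathbb E\,\mathrm{KL}(\pi^W\|\pi_n)+\frac d2\,\mathbb E[-\log\det G].\tag{19}$$

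Adjoining $U$ and applying the chain rule bounds the first term on the right by $I(U;W)+tI'$.

For the second term, write $\det G=\prod_l\varrho_l$, where $\varrho_l$ is the squared distance from $z^l$ to the span of its predecessors. Enlarging this span to a $t$-dimensional subspace of $U$ can only decrease $\varrho_l$. For a uniform unit vector in $U$, the resulting squared distance has law $\mathrm{Beta}(\frac{n-t}2,\frac t2)$. Its moment of order $-n/4$ is

$$\prod_{\ell=1}^{t/2}\frac{n/2-\ell}{n/4-\ell}\le3^{t/2}\le e^t .$$

Apply Donsker–Varadhan conditionally on $U$, $W$ and the predecessors, and then average. This gives $\mathbb E[-\log\varrho_l]\le\frac4n(I'+t)$. The second term in (19) is therefore at most $8t(I'+t)$. Divide by $t$. ∎

**Lemma 4.** Let $z=(z_1,z_2,z_3)$ be a uniform orthonormal frame in $\mathbb R^M$. Let $U=(U_1,U_2,U_3)$ be a uniform orthogonal decomposition of $\mathbb R^M$ subject to $z_l\in U_l$, with fixed dimensions of at least $M/4$. Suppose that $W$ and $U$ are independent given $z$, and that $B$ is a function of $(W,U)$ with entropy at most $b'$. Then, for every even $t$ with $2\le t\le M/16$,

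$$I(z;W,B)\le30\,I(z;W)+\frac{3b'}t+24t .$$

*Proof.* Put $I_0=I(z;W)=I(U,z;W)$. By invariance, given $z_{<l}$, the pair $(U_l,z_l)$ has the law in Lemma 3 inside the orthogonal complement of $z_{<l}$. We have

$$I(U_l;W,B\,|\,z_{<l})\le I(U,z;W,B)\le I_0+b'.$$

Given $U$, the vectors $z_l$ are independent and uniform on their respective spheres. Since $B$ is a function of $(W,U)$,

$$I(z_l;W,B\,|\,U_l,z_{<l})\le I(z_l;W,U\,|\,U_l,z_{<l})=I(z_l;W\,|\,U,z_{<l})\le I_0 .$$

Lemma 3 gives $I(z_l;W,B|z_{<l})\le(I_0+b')/t+9I_0+8t$. Sum over $l$. ∎

### D. The Tracking Limit

**Theorem 2.** Fix $K,L,\nu,\delta,\epsilon,\sigma,\sigma_q$, and let $M\to\infty$ with $b/M\to\infty$.

(a) If $b=o(M^2)$, then $\mathrm{MSD}^\star_{\rm quad}(M,b)\to D$.

(b) If $\log b=o(M)$, then $\mathrm{MSD}^\star(M,b)\to D$.

*Proof.* **Upper bounds.** Run Algorithm 1 from $w_0=0$, and round the coordinates of each $g_k$ to multiples of $\Delta/\sqrt M$. This moves $w_i$ by at most $\mu\Delta$, so (16) becomes

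$$\mathrm{MSD}_i\le(1+\Delta)\big[\alpha(\mathrm{MSD}_{i-1}+\sigma_q^2)+\beta\big]+(1+\Delta^{-1})\mu^2\Delta^2 .$$

For small $\Delta$, it follows that $\sup_i\mathrm{MSD}_i\le D+O(\Delta)$.

By (15), $\mathbb E\|g_k\|^2$ is then bounded uniformly in $M$, $i$ and the environment. Encode each integer $n$ with a prefix-free code of length $O(\log(2+|n|))$. By Jensen's inequality, the expected total length is $O(M\log(2+1/\Delta))$, which is eventually below $b$. Let $\Delta\to0$.

**Lower bound in (a).** Use the environment of Section IV-B, with the following choice of $\varphi_k$.

*The Hessian.* By (18), $\lambda=m_1/m_0$ lies in $(\nu,\delta)$. Put $(\lambda_1,\lambda_2,\lambda_3)=(\nu,\lambda,\delta)$, and solve the Vandermonde system

$$\sum_l\chi_l\,(1,\lambda_l,\lambda_l^2)=\big(\|a_k\|^2,\langle a_k,c_k\rangle,\|c_k\|^2\big).$$

As $M\to\infty$, the weights $\chi_1,\chi_2,\chi_3$ converge in probability to

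$$\frac{m_2-\lambda^2m_0}{(\lambda-\nu)(\delta-\nu)},\qquad\frac{(\nu+\delta)m_1-m_2-\nu\delta m_0}{(\lambda-\nu)(\delta-\lambda)},\qquad\frac{m_2-\lambda^2m_0}{(\delta-\lambda)(\delta-\nu)}.$$

These limits are positive by (18). Call the pair *good* if all three weights are positive.

Apply Gram–Schmidt to $(a_k,c_k)$ and append a fresh uniform orthogonal unit vector. The resulting frame is uniform and independent of the Gram matrix of the pair. If the pair is good, the vectors $(\sqrt{\chi_l})_l$ and $(\lambda_l\sqrt{\chi_l})_l$ in $\mathbb R^3$ have that same Gram matrix. Multiplying the frame by an orthogonal $3\times3$ matrix that depends only on the Gram matrix therefore gives a frame $z^k$ with

$$a_k=\sum_l\sqrt{\chi_l}\,z^k_l,\qquad c_k=\sum_l\lambda_l\sqrt{\chi_l}\,z^k_l .$$

If the pair is not good, let $z^k$ be the unrotated frame. The frame $z^k$ is uniform and, by Lemma 2, independent of $(Y_{j-1},y_k)$.

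Draw $U^k$ from $z^k$ as in Lemma 4, and let $H_k$ have eigenvalue $\lambda_l$ on $U^k_l$. For a good pair, $H_ka_k=c_k$, and we take $\varphi_k(a)=\frac12a^{\mathsf T}H_ka$. Otherwise we use the fallback. The environment is quadratic.

*An idealized block.* Choose an integer $b'$ with $b=o(b')$ and $b'=o(M^2)$. Consider a modified run of one block that always uses $H_k$ and truncates each message after $b'$ bits. Extend the protocol arbitrarily to truncated messages.

Markov's inequality, applied to the real run before conditioning on the history, shows that the two runs coincide with probability $1-o(1)$. This holds uniformly over blocks and protocols. In the modified run, each message has entropy at most $(b'+1)\log2\le b'$.

*Information recursion.* We analyze the modified run. Let $\mathcal B_j$ collect its messages through step $j$. Let $X_j$ collect all Gaussian vectors and frames through step $j$, and put $I_j=I(X_j;\mathcal B_j|Y_j)$, with $I_0=0$.

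The fresh randomness of step $j$ is independent of the past, so $I(X_j;\mathcal B_{j-1}|Y_{j-1})=I_{j-1}$. Further conditioning on a function of $X_j$ cannot increase this quantity. Hence $I(X_j;\mathcal B_{j-1}|Y_j)\le I_{j-1}$. Likewise, for $W_k=(Y_{j-1},y_k,\mathcal B_{j-1})$,

$$I(z^k;W_k)=I(z^k;\mathcal B_{j-1}|Y_{j-1},y_k)\le I_{j-1}.$$

By (17), the new message $B_k$ is a function of $(W_k,U^k)$. Given $(X_j,\mathcal B_{j-1})$, the new messages are independent, and the law of $B_k$ depends only on $(W_k,z^k)$. Therefore, writing $\mathsf H$ for entropy and using Lemma 4,

$$\begin{aligned}I_j&\le I_{j-1}+\sum_{k\in\mathcal L_i}\big[\mathsf H(B_k|W_k)-\mathsf H(B_k|W_k,z^k)\big]\\&\le(1+30L)\,I_{j-1}+L\Big(\frac{3b'}t+24t\Big).\end{aligned}$$

Take $t$ even and of order $\sqrt{b'}=o(M)$. Since $T$ and $L$ are fixed, $I_T=o(M)$.

*The error at the end of the block.* Let $e=\bar w-w_i^o$ after step $T$. By Lemma 2, $e\sim\mathcal N(0,d_TI/M)$ and $I(e;Y_T,\mathcal B_T)\le I_T$. Also $w_i-w_i^o=e-(\bar w-w_i)$, where $\bar w-w_i$ is a function of $(Y_T,\mathcal B_T)$.

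Among balls of a given radius, the centered one has the largest Gaussian measure. The chi-square lower tail bound thus shows that any fixed ball of squared radius $(1-\gamma)d_T$ contains $e$ with probability at most $\exp(-\gamma^2M/4)$. Data processing for relative entropy, as in Fano's inequality, gives

$$\Pr\big\{\|w_i-w_i^o\|^2\le(1-\gamma)d_T\big\}\le\frac{I(e;Y_T,\mathcal B_T)+\log2}{\gamma^2M/4}=o(1).\tag{20}$$

In the real run, the MSD at the end of every block is therefore at least $(1-o(1))(1-\gamma)^2D$. Let $M\to\infty$ and then $\gamma\to0$.

**Lower bound in (b).** Put $b'=\lceil Mb\rceil$ and $n=Mb'$, so that $\log n=o(M)$. Insert $(a_k,c_k)$ at a uniformly random position among $n-1$ independent copies drawn from its marginal law. This gives a list $(a^l,c^l)_{l\le n}$.

We use the interpolation theorem [11, Thm. 4], with all function values equal to zero. It provides a $\nu$-strongly convex function with $\delta$-Lipschitz gradient and $\nabla\varphi(a^l)=c^l$ for all $l$, provided that for all $l\ne l'$,

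$$-\langle c^{l'},\tilde a\rangle\ge\frac{\|\tilde c\|^2+\nu\delta\|\tilde a\|^2-2\nu\langle\tilde a,\tilde c\rangle}{2(\delta-\nu)},\qquad \tilde a=a^l-a^{l'},\quad\tilde c=c^l-c^{l'}.\tag{21}$$

Each inner product of two listed vectors deviates from its mean by a fixed amount with probability $e^{-\Omega(M)}$. Since $\log n=o(M)$, all of them are within $o(1)$ of their means with probability $1-o(1)$. The two sides of (21) then tend uniformly to

$$m_1\qquad\text{and}\qquad\frac{m_2+\nu\delta m_0-2\nu m_1}{\delta-\nu}.$$

By (18), condition (21) holds with probability $1-o(1)$. When it does, let $\varphi_k$ be the explicit interpolant of [11], which depends only on the list. Otherwise use the fallback.

Consider an idealized run of a block that truncates messages after $b'$ bits and replaces the fallback by $\frac\nu2\|\cdot\|^2$. As before, it coincides with the real run with probability $1-o(1)$. Each of its messages is a function of $W_k$ and the list.

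Compare it with a *blank* run, which has the same Gaussian vectors but in which all $n$ entries of every list are independent copies. In the blank run, the earlier messages are randomized functions of $Y_{j-1}$. Hence $(a_k,c_k)$ is independent of $W_k$.

Starting from a blank history, generate one message $B_k$ with the true pair inserted. Given $W_k$, the list entries are i.i.d. and independent of the insertion position. Revealing that position gives

$$I(a_k,c_k;B_k|W_k)\le\frac1n\sum_{l=1}^nI(a^l,c^l;B_k|W_k)\le\frac{b'}n=\frac1M .$$

The law of this message given $W_k$ alone is exactly the blank law. By Pinsker's inequality, the idealized and blank conditional laws differ in expected total variation by at most $(2M)^{-1/2}$. Coupling the $TL$ messages one after another, the two runs produce the same messages with probability $1-o(1)$.

In the blank run, $e$ is independent of $(Y_T,\mathcal B_T)$. Hence (20) holds, and we conclude as in (a). ∎

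The exponent in (a) cannot be raised. Suppose that $L=K$ and $\sigma=0$. With $O(M^2\log M)$ bits, the agents can send their Hessians and their gradients at $w_{i-1}$ to entrywise precision $M^{-2}$. One Newton step per iteration then gives an MSD of $o(1)$.

## V. Analysis of Special Cases

Let $\kappa=\delta/\nu$, and define

$$R_{\rm s}\triangleq\frac{\omega_1\epsilon^2+\omega_2\sigma^2}{\nu^2},\qquad R_{\rm c}(p)\triangleq\frac{(\kappa-1)^2}{4\kappa}\cdot\frac{pv^2}{v^2+\nu\delta p}.$$

The sampling term $R_{\rm s}$ is the measurement noise of the Kalman filter when every Hessian equals $\nu I$ and the gradient perturbations are white and Gaussian. The curvature term $R_{\rm c}$ does not depend on $K$ or $L$.

**Corollary 1.**

(i) We have $\max\{R_{\rm s},R_{\rm c}\}\le R\le(\sqrt{R_{\rm s}}+\sqrt{R_{\rm c}})^2$. For $\kappa\ge2$, up to absolute constant factors,

$$D+\sigma_q^2\asymp\sigma_q^2+\sigma_q\sqrt{R_{\rm s}}+\min\Big\{\kappa\sigma_q^2,\ \frac{\sigma_qv}{\nu}\Big\}.\tag{22}$$

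(ii) If $L=K$ and $\sigma=0$, then $D$ is the positive root of

$$D\Big(1+\frac{\nu\delta(D+\sigma_q^2)}{\epsilon^2}\Big)=\frac{(\kappa-1)^2}{4\kappa}\,\sigma_q^2 .$$

(iii) Suppose that one of $\epsilon,\sigma$ vanishes, and let $\omega$ be the factor in (3) belonging to the other. Then $R(p)=R_{\rm s}$ if and only if $2\omega(v^2+\nu\delta p)\ge\nu(\delta-\nu)p$.

(iv) If $L\ge2$ and $\delta\to\infty$ with the other parameters fixed, then $D$ increases to the positive root of $D(D+\sigma_q^2)=\sigma_q^2R_\infty$, where

$$R_\infty=\frac1{4\nu^2}\Big(\frac{\epsilon^2}{1-\omega_1}+\frac{\sigma^2}{1-\omega_2}\Big)\ge\frac{v^2}{4\nu^2}.$$

If $L=1$, then $R=v^2/\nu^2$ for every $\delta$.

*Proof.* (i) By (7), the largest value of $r_\parallel$ is $v/\nu$, attained with $r_\perp=0$. The largest value of $\|r_\perp\|^2$ is $R_{\rm c}$, and $r_\perp$ may point along the $r_0$ axis. These two points give the lower bound, and the triangle inequality gives the upper bound.

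With $p=D+\sigma_q^2$, equation (2) reads $p^2=\sigma_q^2(p+R(p))$. For $\kappa\ge2$ we have $R_{\rm c}(p)\asymp\min\{\kappa p,v^2/\nu^2\}$, and (22) follows.

(ii) Here $R_{\rm s}=0$, so $R=R_{\rm c}$. Substitute this into (2).

(iii) It is optimal to place all of $r_\perp$ in $r_0$. With $r_\parallel=vu$ and $u\in[1/\delta,1/\nu]$, the objective in (6) becomes

$$\omega v^2u^2+\frac{pv^2}{Z}(\delta u-1)(1-\nu u).$$

Its derivative is affine in $u$ and positive at zero. The maximum is therefore attained at $u=1/\nu$ exactly when the derivative there is nonnegative, which is the stated condition.

(iv) For $r_\parallel>0$, the ratio $p(\delta r_\parallel-v)/Z$ increases to $r_\parallel/\nu$ as $\delta\to\infty$. By (7), the sets $\mathcal C(p)$ increase, remain in the ball $\{\|r\|^2\le s/\nu\}$, and exhaust its interior. On this ball, the objective in (6) is at most

$$\frac s\nu-(1-\omega_1)r_1^2-(1-\omega_2)r_2^2\le R_\infty .$$

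Equality holds at $r_1=\frac{\epsilon}{2\nu(1-\omega_1)}$, $r_2=\frac{\sigma}{2\nu(1-\omega_2)}$ and $r_0^2=s/\nu-r_1^2-r_2^2$. The last quantity is nonnegative because $\omega_1,\omega_2\le\frac12$.

Thus $R(p)$ increases to $R_\infty$. The contractions of Lemma 1 increase pointwise to the contraction with constant noise $R_\infty$, so their fixed points increase to its fixed point.

If $L=1$, the objective is $\|r\|^2$. It is at most $v^2/\nu^2=R_{\rm s}$ on the ball, and (i) gives equality. ∎

The term $\sigma_q\sqrt{R_{\rm s}}$ in (22) is the trade-off identified in [1]. For a single source of variability, part (iii) says exactly when it is the only cost.

The last term in (22) measures what local computation achieves. On the risks $\frac\nu2\|w-w_i^o\|^2$, the algorithm of [1] with $\mu\le1/\delta$ multiplies the error by at least $1-1/\kappa$ per iteration. Its steady-state MSD is therefore at least $(\kappa-1)^2\sigma_q^2/(2\kappa-1)$, whereas $D$ stays bounded as $\kappa\to\infty$. The price of removing $\kappa$ is the loss of the averaging gain. By (iv), in that limit no cohort reduces the effective noise below one quarter of its single-agent value.

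## VI. Conclusion

For streaming federated learning with one exchange per data set, the minimax tracking error in high dimension is the solution of (2). A tuned proximal method attains it with one vector per message. Longer messages do not help as long as they remain subquadratic in the dimension for quadratic risks, or subexponential for general risks. The tuning requires the problem parameters. We have not determined the exact limit for slowly varying curvature, free storage of raw data, several exchanges per data set, or fixed dimension.

## References

[1] E. Rizk, S. Vlaski, and A. H. Sayed, "Dynamic federated learning," arXiv:2002.08782, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *JMLR*, vol. 24, 2023.

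[4] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[5] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[7] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

[8] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," *MLSys*, 2020.

[9] H. Li, K. Acharya, and P. Richtárik, "The power of extrapolation in federated learning," arXiv:2405.13766, 2024.

[10] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

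[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[12] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," *NeurIPS*, 2022.

[13] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," *STOC*, 2011.

[14] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[15] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, 1999.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, 2007.

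[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
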